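# Multi-Player Bandits: Decentralizing Any Algorithm at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized multi-player bandits are usually compared with the centralized problem one algorithm and one criterion at a time. We give a general comparison. Every centralized algorithm for Bernoulli arms can be turned into a decentralized one, run by identical players who observe only their own rewards. On every instance and at every horizon $T$, its regret is at most $1+\varepsilon$ times the original regret, plus an additive term. This term is $O(\log T)$ uniformly over instances, and it is bounded in $T$ as soon as the best arms are separated from the others. We also prove that the order $\log T$ is optimal, even if collisions are observed and $1+\varepsilon$ is replaced by any constant. Exact asymptotic constants, exact minimax constants and bounded regret therefore all carry over from the centralized model to the model without sensing.

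**Keywords:** multi-armed bandits; decentralized learning; collisions; black-box reductions.

## 1. Introduction

In a stochastic multi-armed bandit, a learner repeatedly samples one of $K$ unknown distributions, called arms, and tries to maximize the sum of her samples (Lai and Robbins, 1985). In Cognitive Radio, the arms are channels and $M$ devices have to share them. If a controller assigns the channels, the problem is the multiple-play bandit of Anantharam et al. (1987). For Bernoulli arms with sorted means $\mu_1^*\ge\dots\ge\mu_K^*$, its optimal regret is asymptotically $C(\mu)\log T$, where
$$C(\mu)=\sum_{k>M}\frac{\mu_M^*-\mu_k^*}{\mathrm{kl}(\mu_k^*,\mu_M^*)}$$
and $\mathrm{kl}$ is the binary relative entropy.

Without a controller, the devices (or players) decide separately, and those who pick the same arm collide and earn nothing (Liu and Zhao, 2010). Besson and Kaufmann (2018) distinguished three feedback levels for this problem. With sensing, they proved that their algorithm MCTopM has regret at most $G_{M,\mu}\log T+o(\log T)$, for a problem-dependent constant $G_{M,\mu}$. They also stated a lower bound $M\,C(\mu)\log T$, which suggested that decentralization costs a factor $M$. Boursier and Perchet (2019) disproved this bound by sending messages through collisions. Wang et al. (2020) then attained $C(\mu)$ when collisions are observed.

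The model in which only rewards are observed was studied by Lugosi and Mehrabian (2022), Shi et al. (2020), Huang et al. (2022) and Pacchiano et al. (2023), among others. Without knowing $M$, Huang et al. obtain a regret of order
$$\Big(\sum_{k>M}\frac1{\mu_M^*-\mu_k^*}+K^2M+KM^2\log^2\frac1{\mu_M^*-\mu_{M+1}^*}\Big)\log T .$$
For labeled players, Gan (2026) obtains $O(M^{3/2}\sqrt{KT}\log^2(KMT))$, even with adversarial rewards. Each of these works analyzes specific learning rules.

In this paper we decentralize *all* learning rules, under the weakest feedback. Fix $K$, $M$ and $\varepsilon$. For any centralized strategy $\pi$ we construct a decentralized strategy $\rho$ such that, for all $\mu$ and $T$,
$$R_T(\mu,\rho)\le(1+\varepsilon)R_T(\mu,\pi)+O\Big(\min\Big\{\log(2T),\ \frac{\log(2/\Delta_\mu)}{\Delta_\mu^2}\Big\}\Big),\qquad \Delta_\mu=\mu_M^*-\mu_{M+1}^* .$$
The hidden constant is polynomial in $K$ and $1/\varepsilon$ and does not depend on $\pi$. The parameter $\varepsilon$ may also decrease with time. One special case replaces $G_{M,\mu}$ by $C(\mu)$ while removing sensing. Another shows that the centralized and decentralized minimax regrets differ by $O(T^{1/4}\log T)$. To our knowledge, no such reduction was known even with observed collisions. We also prove that the worst-case order $\log T$ of the additive term cannot be reduced.

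Section 2 presents the model and Section 3 the lower bound. The algorithm is described in Section 4 and analyzed in Section 5, where Theorem 9 is our main result. The longer proofs are in the appendices.

## 2. Multi-Player Bandit Model and Feedback Levels

There are $K$ arms and $M$ players, with $2\le M\le K$. The variables $Y_{k,t}$ are independent and Bernoulli with means $\mu_k\in[0,1]$. In round $t$, player $j$ selects an arm $A^j(t)$. Her reward is $Y_{A^j(t),t}$ if no other player selects this arm, and $0$ otherwise. Following Besson and Kaufmann (2018), we consider three observation models.

- **(I)** She observes $Y_{A^j(t),t}$ and whether she collided.
- **(II)** She observes $Y_{A^j(t),t}$ and her reward.
- **(III)** She observes only her reward (*no sensing*).

Under a *decentralized* strategy, each player uses only her own observations. Our algorithm works in model (III), hence in all three. Its players start together, know $K$ and $M$, and run the same code with private randomness. They do not know $T$ or anything about $\mu$.

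We write $\mu^*=\mu_1^*$ and $\bar\mu=\frac1M\sum_{k\le M}\mu_k^*$, and we set $\mu_{K+1}^*=0$. The *loss* of a round is $M\bar\mu$ minus the sum of the means of the arms selected by exactly one player. It lies in $[0,M\mu^*]$. The regret $R_T(\mu,\rho)$ is the expected total loss of the first $T$ rounds.

A *centralized* strategy $\pi$, possibly randomized, selects a set $S_t$ of $M$ arms and observes $(Y_{k,t})_{k\in S_t}$. Requiring distinct arms loses no generality: a controller can move redundant players to unused arms and ignore what they see. Below, a *set* always means a set of $M$ arms, and $c$ denotes an absolute constant whose value may change.

**Definition 1.** For $C\ge1$, the *price of decentralization* is
$$P_T(C)=\sup_{\pi\text{ centralized}}\ \inf_{\rho\text{ decentralized}}\ \sup_{\mu\in[0,1]^K}\big[R_T(\mu,\rho)-C\,R_T(\mu,\pi)\big].$$

## 3. A Lower Bound on the Price of Decentralization

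### 3.1 A Linear Form for the Regret

For $x\in\mathbb R^K$, let $\Delta(x)=\sum_k(\bar\mu-\mu_k)x_k$. Playing a set $S$ has loss $\Delta(S):=\Delta(\mathbf 1_S)\ge0$. Hence
$$R_T(\mu,\pi)=\sum_{t\le T}r_t,\qquad r_t:=\mathbb E[\Delta(S_t)].$$
Let $\mathcal C$ be the convex cone generated by the vectors $\mathbf 1_S$.

**Lemma 2.** *Let $x\in\mathcal C$. Then $\Delta(x)\ge0$. If $x_k>0$, there is a set $S\ni k$ such that $x-y\mathbf 1_S\in\mathcal C$ for all $y\in[0,x_k/K]$.*

*Proof.* By Carathéodory's theorem, $x$ is a non-negative combination of at most $K$ vectors $\mathbf 1_S$. This gives the first claim. The weights of the sets containing $k$ sum to $x_k$, so one of them is at least $x_k/K$. ∎

### 3.2 A Logarithmic Lower Bound

Let $\pi^\circ$ be the centralized strategy that plays the $M$ arms with the largest number of observed ones minus observed zeros. It is in the spirit of the bounded-regret strategies of Bubeck et al. (2013).

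**Theorem 3.** *Let $2\le M<K$ and $C\ge1$. There are $\gamma>0$ and $T_0$, depending only on $K$, $M$ and $C$, such that for $T\ge T_0$ every decentralized strategy $\rho$ satisfies*
$$\sup_{\mu}\big[R_T(\mu,\rho)-C\,R_T(\mu,\pi^\circ)\big]\ge\gamma\log T .$$
*This holds in model (I), even if the players know $T$, have identifiers and share random bits.* (Proved in Appendix A.)

To keep up with $\pi^\circ$ at every small gap, the players must collide with probability bounded away from zero at each of about $\log T$ time scales. When all means are equal, these collisions are wasted. Liu and Sellke (2022) found related obstructions for strategies that never collide.

### 3.3 Towards a Matching Upper Bound

We let one player, the leader, run $\pi$ on samples taken from queues, as Joulani et al. (2013) do for delayed feedback. Since $\pi$ is arbitrary, these samples must have exactly the right distribution. The queues are filled in two ways.

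In *team* steps, all players gather samples in batches, which are paid for by the past choices of $\pi$ through Lemma 2. There are $O(\log T)$ batches, so each may use only $O(1)$ bits on average. This is too few to transmit a count of successes, or even a date.

In *solo* steps, the players rotate on a fixed set and the leader explores alone, as in Wang et al. (2020). No message is needed, but $\pi$ is slowed down. This is harmless if the set is optimal, which the leader checks with independent samples.

## 4. A New Algorithm for Multi-Player Bandits

### 4.1 Exchanging Bits without Sensing

A positive reward proves that no collision occurred. Huang et al. (2022) and Gan (2026) build on this fact, and on the fact that waiting for a positive reward is cheap when the means are small. We combine these ideas with the alternating bit protocol of Bartlett et al. (1969) to obtain a channel that never errs.

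**Blocks, slots and frames.** A *block* consists of $M$ rounds. For a set $D=\{k_0<\dots<k_{M-1}\}$, *position $j$* in $D$ means playing $k_{(i+j)\bmod M}$ in the $i$-th round of the block. Each position visits each arm of $D$ once, and positions $1,\dots,M$ never collide.

A *slot* consists of $K$ blocks. A player *occupies* it by playing arm $k$ throughout the $k$-th block. She *vacates* it by playing arm $k+1$ instead (arm $1$ if $k=K$). She *hears* it if she occupies it and gets a positive reward, which proves that nobody else occupies it.

Time is divided into *frames*. Each frame contains, in a fixed order:

- $M$ chair slots;
- for each $j\in\{2,\dots,M\}$, eight link slots $\mathrm{down}_j(e,y)$ and $\mathrm{up}_j(e,y)$, where $e,y\in\{0,1\}$;
- for each $j\in\{2,\dots,M\}$, two blocks $\mathsf a_j$ and $\mathsf b_j$;
- one data block.

The length $F$ of a frame satisfies $KM^2\le F\le10KM^2$. Players update their states only between frames.

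**Seating.** We run Musical Chairs (Rosenski et al., 2016) on time slots, as Huang et al. (2022) do. In each frame, an unseated player occupies one uniformly random chair slot, vacates the others, occupies all link slots, and plays arm $1$ elsewhere. If she hears chair slot $j$, she takes rank $j$ and becomes *awake*. Player $1$ is the *leader* and the others are *followers*.

Each player holds a *current set* $D$, initially $\{1,\dots,M\}$. An awake player $j$ occupies her own chair slot and vacates the other chair slots. Outside the slots she keeps position $j$ in $D$, except that an awake follower $j$ takes position $1$ in $\mathsf a_j$.

**Exchanges.** When awake, the leader and follower $j$ each occupy all eight slots of link $j$, except for at most one, which that player vacates and is said to *display*. Initially nothing is displayed. The other awake players vacate these eight slots. The $i$-th *exchange* on the link, with $e=i\bmod2$, goes as follows.

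1. The leader sends a bit $y$ by displaying $\mathrm{down}_j(e,y)$.
2. The follower *receives* $y$ when she hears a slot $\mathrm{down}_j(e,y)$. She then replies with a bit $y'$ by displaying $\mathrm{up}_j(e,y')$.
3. The exchange is *complete* when the leader hears a slot $\mathrm{up}_j(e,\cdot)$.

The leader runs one exchange at a time. To *broadcast* a word, she sends it to each follower in turn. To read a follower's word, she sends dummy bits and reads the replies. An integer $i$ is written in a prefix-free code with at most $c\log(2+|i|)$ bits.

### 4.2 Five Instructions

The leader acts through the instructions below. Collect, Report and Sleep start with everybody awake, and their first broadcast includes their name.

**Draw$(S)$** lasts one frame and needs no message. In the data block, the leader plays position $1$ in $D$, with the arms of $D\setminus S$ replaced one for one by those of $S\setminus D$. She gets one collision-free sample of each arm of $S$.

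**Collect$(k,S,d)$**, where $d$ is a power of two, makes every player *store* $d$ new samples of each arm of $S$. Let $J=\lfloor dM/F\rfloor$.

1. The leader broadcasts $k$, $S$ and $\log_2(d/\bar d)$. Here $\bar d$ is the value of $d$ in the previous Collect with the same $k$, initially $1$. Everybody sets $D=S$.
2. She broadcasts a marker bit. Say this takes $h$ frames and ends in frame $f$. Let $\tau=2^{\lceil\log_2h\rceil}$ and $f_0=\tau\lfloor f/\tau\rfloor$.
3. She broadcasts $\log_2(\tau/\bar\tau)$ and the parity of $f_0/\tau$, ending in frame $f'$. Here $\bar\tau$ is the value of $\tau$ in the previous Collect, initially $1$. A follower who received the marker in frame $f_j$ recovers $f_0$, because $\lfloor f/\tau\rfloor-\lfloor f_j/\tau\rfloor\in\{0,1\}$.
4. Each follower starts *collecting* once she has received the parity, and the leader starts after frame $f'$. A collecting player keeps her own position in $D$ in every block. She is awake again as soon as frame $f_0+J$ is over.
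5. Let $b=\lceil(f'-f_0)/\tau\rceil$. The frames in $(f_0+b\tau,f_0+J]$, if any, are called *clean*. Once everybody is awake, the leader broadcasts $b$, and each player stores her rewards from the clean frames.
6. Each player still lacks $d'=d-(F/M)(J-b\tau)^+$ samples per arm. She takes them from her next $d'$ data blocks. The instruction ends $d'$ frames after the broadcast of $b$.

**Report$(k,q)$**, where $q\ge2$, turns the $u\ge1$ samples of arm $k$ stored by each player into $Mm$ samples held by the leader, with $m=u-\lfloor u/q\rfloor$. It uses a discrete version of the dyadic scheme of Li and El Gamal (2018).

The leader broadcasts $k$ and $q$. Each follower computes the sum $\Sigma$ of her $u$ samples and the sum $X$ of the first $m$. The law $p$ of $X$ given $\Sigma$ is hypergeometric and does not depend on $\mu$. She draws $V$ uniformly in $(0,p(X))$ and finds the largest dyadic interval $I=\{a2^\ell,\dots,(a+1)2^\ell-1\}$ such that
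$$X\in I\subseteq\{i:p(i)\ge V\}.$$
Let $z$ be the midpoint of $I$. She describes $I$ by sending
$$\ell-\bar\ell\qquad\text{and}\qquad a-\big\lfloor m\bar z/(\bar m2^\ell)\big\rfloor .$$
Bars refer to her previous report on arm $k$. Initially $\bar m=1$ and $\bar I=\{0\}$.

For each follower, the leader draws $X'$ uniformly in $I$, and then a uniform binary word of length $m$ with $X'$ ones. She adds the first $m$ of her own samples. All stored samples of arm $k$ are then erased.

**Sleep$(D)$.** The leader broadcasts the new current set $D$, and then broadcasts one more bit. Each follower falls *asleep* on receiving this bit, and the leader does so when its broadcast is complete. A sleeping player keeps her own position in $D$ in every block, with two exceptions. First, the leader executes a Draw in each frame. Second, followers watch for a call, as follows.

A frame is *lucky* for a sleeping follower $j$ if she gets a positive reward in $\mathsf a_j$. Her last frame awake also counts as lucky. Let $W$ be the largest spacing between consecutive lucky frames so far in this sleep, initially $0$. She is *suspicious* in a frame if it comes more than $2W$ frames after the last lucky one. In that case she takes position $1$ in $\mathsf b_j$, and she becomes awake if she gets a positive reward there.

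**Wake.** The leader becomes awake. She takes position $j$ in $\mathsf a_j$ and $\mathsf b_j$, for every $j\ge2$, until she has obtained a positive reward in each $\mathsf a_j$.

### 4.3 The Mirror Strategy

Let $(\varepsilon_s)$ be a non-increasing sequence in $(0,1]$, and let $q_s=\lceil7/\varepsilon_s\rceil$. The leader keeps first-in first-out queues $Q_1,\dots,Q_K$, initially empty, and two vectors $x,U\in\mathbb R^K$, initially zero. We write $u_k$ for the number of samples of arm $k$ currently stored by each player.

She also keeps $n$ *audit* samples of each arm (initially $n=0$), which are never shown to $\pi$. Let $Z_k(n)$ be their sum for arm $k$. A set $D$ is *certified* at size $n$ if
$$Z_i(n)-Z_k(n)\ge g(n):=1+2\sqrt{n\log n}\qquad\text{for all }i\in D,\ k\notin D .$$

> **Algorithm 1: Mirror$(\pi)$, as run by the leader.**
>
> Once seated, broadcast one dummy bit. Then, for steps $s=1,2,\dots$:
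>
> 1. Ask $\pi$ for $S_s$. Let $D_s$ be the set that appears more than $s/2$ times among $S_1,\dots,S_s$, if there is one.
> 2. While $n<Fq_s$, or while $D_s$ exists, is not certified and $n<\log s$: use $K$ Draws to add one audit sample of each arm.
> 3. Call $s$ *trusted* if $D_s$ exists and is certified. If asleep and $s$ is not trusted, Wake. If awake, $s$ is trusted and $s\in\{2^{2^i}:i\ge0\}$, Sleep$(D_s)$.
> 4. If asleep (*solo step*), Draw$(S_s)$ and append the $M$ samples to their queues.
> 5. Otherwise (*team step*), add $\mathbf 1_{S_s}$ to $U$ and $(1+4/q_s)\mathbf 1_{S_s}$ to $x$. For each $k\in S_s$ whose queue is empty:
>    - (a) If $U_k<KMq_s$, Draw$(S_s)$ and append only the sample of arm $k$.
>    - (b) Otherwise, *refill* $k$ in two stages.
>      - If $u_k<U_k/(Mq_s)$, let $d$ be the largest power of two not exceeding $U_k/(KMq_s)$. Choose $S\ni k$ with $x-Md\mathbf 1_S\in\mathcal C$, run Collect$(k,S,d)$, and subtract $Md\mathbf 1_S$ from $x$.
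>      - In either case, run Report$(k,q_s)$ and append its output to $Q_k$.
> 6. For each $k\in S_s$, remove the first sample of $Q_k$ and give it to $\pi$.

If $D_{s-1}$ and $D_s$ both exist, they are equal. The current set in a solo step $s$ is therefore $D_s$.

## 5. Theoretical Analysis

We assume $\mu^*>0$, since otherwise every regret is zero. Fix $T$, a best arm $k^*$ and an optimal set $S^*\ni k^*$. Write
$$q=q_T,\qquad \kappa=F^2M,\qquad \Gamma=\kappa K^2q\log(Kq).$$

### 5.1 Exactness of the Simulation

**Lemma 4.** *The players obtain distinct ranks within $M^2/\mu^*$ frames on average, and no exchange is completed earlier. Afterwards, each exchange lasts at most $2/\mu^*$ frames on average, given the past. Every bit that is used is decoded correctly. Followers leave a sleep only during Wake, and all are awake when Wake ends.* (Proved in Appendix B.1.)

The next lemma shows that the past choices of $\pi$ always pay for the next batch.

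**Lemma 5.** *The vector $x$ stays in $\mathcal C$, and the set required in line 5(b) exists. For $1\le y\le T$, the first $y$ steps contain at most $K(1+8Kq\log y)$ refills. In each of them, $d$ and $m$ lie in $[U_k/(4KMq),U_k]$.* (Proved in Appendix C.1.)

**Lemma 6.** *The sequence $(S_s)$ has the same law as in a centralized run of $\pi$, and it is independent of the audit samples. The first $T$ steps last at least $T$ rounds.* (Proved in Appendix C.2.)

### 5.2 Regret Analysis of Mirror

Losses are non-negative. By Lemma 6, it therefore suffices to bound the loss up to the end of step $T$. Call a frame *planned* if it is clean, or if it is a Draw of line 4 in which nobody is suspicious. All other frames are *overhead*.

**Lemma 7.** *The expected loss of the planned frames is at most $\sum_{s\le T}(1+6/q_s)r_s$.* (Proved in Appendix C.3.)

Let $N=\#\{s\le T:S_s\ne S^*\}$. Extend the audit samples to infinite i.i.d. sequences, and let $\nu\in[1,\infty]$ be the smallest size from which $S^*$ is always certified. Set
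$$\Lambda=\min\{\log T,\ \nu+\log(2N+1)\}.$$

**Lemma 8.** *For an absolute constant $c_1$, the expected loss of the overhead frames is at most*
$$c_1\Gamma\big(1+\mathbb E[\Lambda]+\log(1/\mu^*)\big).$$
*If $\Delta_\mu>0$, then $\mathbb E[\nu]\le c\,\Delta_\mu^{-2}\log(2K/\Delta_\mu)$.* (Proved in Appendix C.4.)

These bounds yield our main result.

**Theorem 9.** *Let $\pi$ be any centralized strategy and $(\varepsilon_t)$ any non-increasing sequence in $(0,1]$. In model (III), the strategy $\rho=\mathrm{Mirror}(\pi)$ satisfies, for all $\mu\in[0,1]^K$ and $T\ge1$,*
$$R_T(\mu,\rho)\le\sum_{t=1}^T(1+\varepsilon_t)\,r_t+\frac{cK^4M^5}{\varepsilon_T}\log\Big(\frac{2K}{\varepsilon_T}\Big)\min\Big\{\log(2T),\ \frac1{\Delta_\mu^2}\log\frac{2K}{\varepsilon_T\Delta_\mu}\Big\}.$$
*Here $c$ is an absolute constant, and the second entry of the minimum is infinite if $\Delta_\mu=0$. For a constant sequence $\varepsilon_t=\varepsilon$, the first term equals $(1+\varepsilon)R_T(\mu,\pi)$.*

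*Proof.* Note that $\Gamma\le cK^4M^5\varepsilon_T^{-1}\log(2K/\varepsilon_T)$.

If $\mu^*\le1/T$, the regret is at most $M$. Otherwise $\Lambda$ and $\log(1/\mu^*)$ are both at most $\log T$, and Lemmas 7 and 8 give the bound with $\log(2T)$.

Now let $\Delta_\mu>0$ and $R=R_T(\mu,\pi)$. Every $S\ne S^*$ has $\Delta(S)\ge\Delta_\mu$, so $\mathbb E[N]\le R/\Delta_\mu$. For $\theta>0$, Jensen's inequality and $1+ab\le(1+a)(1+b)$ give
$$\mathbb E\log(2N+1)\le\log(1+2R/\Delta_\mu)\le\theta R+\log\Big(1+\frac2{\theta\Delta_\mu}\Big).$$
Take $\theta=1/(c_1\Gamma q)$. Since $\mu^*\ge\Delta_\mu$, Lemma 8 bounds the overhead by
$$\frac Rq+\frac{c\,\Gamma}{\Delta_\mu^2}\log\frac{2K}{\varepsilon_T\Delta_\mu}.$$
Add Lemma 7, and use $R/q\le\sum_{s\le T}r_s/q_s$ and $7/q_s\le\varepsilon_s$. ∎

### 5.3 Consequences

**Corollary 10.** *Fix $2\le M<K$. The following hold in each of the models (I), (II) and (III).*

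1. *For every $C>1$, $P_T(C)=\Theta(\log T)$.*
2. *Take $\varepsilon_t=(1+\log t)^{-1/2}$. If $\Delta_\mu>0$ and $R_T(\mu,\pi)=O(\log T)$, then*
$$R_T(\mu,\mathrm{Mirror}(\pi))\le R_T(\mu,\pi)+O\big(\sqrt{\log T}\,(\log\log T)^2\big).$$
3. *Take $\varepsilon_t$ constant. If $\Delta_\mu>0$ and $\pi$ has bounded regret on $\mu$, then so does $\mathrm{Mirror}(\pi)$.*
4. *The decentralized and centralized minimax regrets over $[0,1]^K$ differ by $O(T^{1/4}\log T)$.*

*Proof.* Item 1 combines Theorems 3 and 9, and item 3 is immediate. For item 2, summation by parts gives $\sum_{t\le T}\varepsilon_tr_t=O(\sqrt{\log T})$. For item 4, the centralized minimax regret is $O(\sqrt{MKT})$ (Audibert et al., 2014). Apply Theorem 9 to a strategy within $1$ of this value, with the constant sequence $\varepsilon=\min\{1,T^{-1/4}\log T\}$. ∎

Multiple-play Thompson Sampling has regret $(C(\mu)+o(1))\log T$ for distinct means in $(0,1)$ (Komiyama et al., 2015). Item 2 therefore gives this optimal constant without sensing and without knowledge of the horizon. It also transfers any constant that a centralized strategy attains on a structured family of instances with positive gaps.

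Similarly, consider any family of instances, or any prior, whose centralized minimax or Bayes regret grows faster than $\log T$. Since $\varepsilon$ is arbitrary, Theorem 9 shows that the ratio of the decentralized value to the centralized value tends to $1$.

## 6. Conclusion and Future Work

Up to a factor arbitrarily close to one, decentralization has an additive cost for every algorithm, even without sensing. This cost is bounded on each instance with a gap, and it is of order exactly $\log T$ in the worst case.

Several questions remain. We did not optimize the factor $K^4M^5$, which is too large for practical use. We do not know the right dependence on $\varepsilon$ or $\Delta_\mu$. Finally, the construction relies on Bernoulli rewards, a common starting time and the knowledge of $M$. It would be useful to know which of these assumptions a general reduction needs.

## References

- V. Anantharam, P. Varaiya, J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.
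- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- K. Bartlett, R. Scantlebury, P. Wilkinson. A note on reliable full-duplex transmission over half-duplex links. *Comm. ACM*, 1969.
- L. Besson, E. Kaufmann. Multi-player bandits revisited. *ALT*, 2018.
- S. Bobkov, A. Marsiglietti, J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.*, 2022.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- W. Huang, R. Combes, C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.
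- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- J. Komiyama, J. Honda, H. Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*, 2015.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- C. T. Li, A. El Gamal. A universal coding scheme for remote generation of continuous random variables. *IEEE Trans. Inform. Theory*, 2018.
- A. Liu, M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022.
- K. Liu, Q. Zhao. Distributed learning in multi-armed bandit with multiple players. *IEEE Trans. Signal Process.*, 2010.
- G. Lugosi, A. Mehrabian. Multiplayer bandits without observing collision information. *Math. Oper. Res.*, 2022.
- A. Pacchiano, P. Bartlett, M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*, 2023.
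- J. Rosenski, O. Shamir, L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.
- C. Shi, W. Xiong, C. Shen, J. Yang. Decentralized multi-player multi-armed bandits with no collision information. *AISTATS*, 2020.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## Appendix A. Lower Bound: Proof of Theorem 3

Let $\mu^0=(1/2,\dots,1/2)$. For a set $S$ and $0<\delta\le1/4$, let $\mu^S$ equal $1/2+\delta$ on $S$ and $1/2-\delta$ elsewhere. Write $\mathbb P_0$ and $\mathbb P_S$ for the corresponding laws.

**Regret of $\pi^\circ$.** Under $\mu^S$, the score of an arm is a $\pm1$ random walk indexed by its number of draws. Its drift is $2\delta$ on $S$ and $-2\delta$ elsewhere. Let $-G$ be the lowest value ever reached by the walks of $S$. Each of them reaches $-i$ with probability $((1-2\delta)/(1+2\delta))^i$, so $\mathbb E[G]\le M/(4\delta)$.

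An arm outside $S$ is never played again once its score is $-G-1$. This takes $(\mathbb E[G]+1)/(2\delta)$ draws on average, and each draw costs $2\delta$. Hence
$$R_T(\mu^S,\pi^\circ)\le K^2/\delta,\qquad R_T(\mu^0,\pi^\circ)=0.\tag{1}$$

**Constants.** Let $H=\binom KM$ and $\lambda=8H^2(CK^2+1)$. Choose an integer $Q\ge2$ and a number $\beta>0$ such that
$$\big(e^{4K\lambda/Q}-1\big)^{1/2}\le\frac1{2H},\qquad e^{2K\lambda}\big(4HK^2\sqrt\beta\big)^{1/2}\le\frac1{4H}.\tag{2}$$
Set $\gamma=\beta/(3\log Q)$. Suppose that $\rho$ violates the theorem at a large horizon $T$.

**A quiet window.** Under $\mu^0$, a round with a collision has loss at least $1$. The expected number of such rounds is thus at most $\gamma\log T$. There are at least $\log T/(3\log Q)$ powers $t$ of $Q$ in $[\sqrt T,T/Q]$, and their windows $(t,Qt]$ are disjoint. Fix one whose window contains a collision with $\mathbb P_0$-probability at most $\beta$.

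**Owners.** Let $\mathcal G$ be generated by all the players' random seeds and by the $Y_{k,v}$ with $v\le t$. Let $\xi$ be the $\mathbb P_0$-probability of a collision in the window given $\mathcal G$.

After round $t$, give each player an independent sequence of fair coins. Her *ghost* plays as she would if she observed these coins and no collision. The ghosts are independent given $\mathcal G$. Under $\mu^0$, the real actions can be coupled with those of the ghosts up to and including the first collision in the window. The ghosts therefore collide in the window with conditional probability $\xi$.

For a round $v$ of the window, the *owner* of arm $k$ is the player whose ghost is most likely to play $k$ at $v$, given $\mathcal G$ (ties are broken by index). By independence, any other ghost plays $k$ with probability at most $\sqrt\xi$. So some real player plays an arm she does not own with conditional probability at most $\xi+KM\sqrt\xi\le2K^2\sqrt\xi$.

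Since $K>M$, two arms have the same owner. Let $S(v)$ be a $\mathcal G$-measurable set containing both. Call $v$ *matched* if the arms played at $v$ are exactly those of $S(v)$. In a matched round, somebody plays an arm she does not own, so $\mathbb P_0(v\text{ is matched})\le2K^2\sqrt\beta$.

Let $E$ be the event that at least $(Q-1)t/(2H)$ rounds of the window are matched. Markov's inequality gives $\mathbb P_0(E)\le4HK^2\sqrt\beta$.

**Change of distribution.** Let $\hat S$ be a most frequent value of $S(v)$ in the window. Fix $S$ with $\mathbb P_0(\hat S=S)\ge1/H$, and take $\delta=\sqrt{\lambda/(Qt)}$, which is at most $1/4$ for large $T$.

The likelihood ratio of all the variables $Y_{k,v}$ with $v\le n$ has second moment $(1+4\delta^2)^{Kn}$ under $\mathbb P_0$. Apply the Cauchy–Schwarz inequality with $n=t$ and with $n=Qt$. By (2),
$$\mathbb P_S(\hat S=S)\ge\frac1{2H},\qquad \mathbb P_S(E)\le\frac1{4H}.$$
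If $\hat S=S$ and $E$ fails, the players do not play $S$ in at least $(Q-1)t/(2H)$ rounds. Each such round has loss at least $2\delta$. Therefore
$$R_T(\mu^S,\rho)\ge\frac1{4H}\cdot\frac{(Q-1)t}{2H}\cdot2\delta\ge\frac{\lambda}{8H^2\delta}=\frac{CK^2+1}\delta .$$
By (1), $R_T(\mu^S,\rho)-CR_T(\mu^S,\pi^\circ)\ge1/\delta\ge T^{1/4}/\sqrt\lambda$. This exceeds $\gamma\log T$ for large $T$, a contradiction. ∎

## Appendix B. Proofs Related to the Instructions

Whether a reward will be stored is determined before it is drawn. Stored rewards are collision-free, and no action depends on their values until they are reported. We therefore let *the past* mean everything that has happened, except the values of the samples currently stored. Given the past, these samples are independent and have the laws of their arms.

We use repeatedly that a frame has loss at most $FM\mu^*$.

### B.1 Proof of Lemma 4

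*Seating.* A player who hears a chair slot is its only occupant, and she occupies it from then on while awake. An unseated player occupies all link slots, so no bit is received, and nobody stops being awake, until everybody is seated. Ranks are therefore distinct.

In each frame, the other players leave at least one chair slot empty. An unseated player picks it with probability $1/M$ and then hears it with probability at least $\mu^*$. Summing over players gives the bound $M^2/\mu^*$.

*Correctness.* After seating, we prove three properties by induction on the frames.

1. The leader is awake whenever a follower is.
2. An exchange with follower $j$ starts when she is awake, and she stays awake until she receives its bit.
3. During slots, the players who are not awake keep their own positions in a common set.

Suppose these have held so far. By property 1, the leader occupies both down slots of the parity that follower $j$ awaits until the exchange starts. She then vacates only the correct one, so the bit received is correct. By property 2, the follower occupies both up slots of that parity until she receives the bit, so completion implies reception. The reply is correct if she stays awake, and replies are used only in Report, where she does.

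It remains to check the changes of state. In Collect and Sleep, everybody learns the new set before anybody stops being awake. Each follower stops only after receiving the last bit of a broadcast, and the leader only after that broadcast is complete. In Collect, everybody computes the same return frame.

During a sleep, the leader keeps position $1$ in $\mathsf b_j$ until Wake. A suspicious follower thus gets zero there and stays asleep. During Wake, a sleeping follower $j$ keeps position $j$ in $\mathsf a_j$. The leader thus gets zero there until $j$ is awake. This completes the induction and proves the claims about sleeps.

*Duration.* Consider a player waiting to hear a slot that her partner displays, or that her partner has stopped occupying because she is no longer awake. The other awake players vacate this slot. In its block $k^*$, there is a round in which no other player is on arm $k^*$. Indeed, if $k^*$ belongs to the common set of property 3, take the round in which the waiting player's own position is on $k^*$. Otherwise, take any round.

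She therefore hears the slot with probability at least $\mu^*$ in each frame. An exchange consists of two such waits. ∎

### B.2 The Cost of Collect

For a Collect, let $\Theta=|\log(h\mu^*)|$. Let $\bar\Theta$ be its value in the previous Collect, initially $\log(1/\mu^*)$.

**Lemma 11.** *Given the past at the start of a Collect, $\mathbb E[\Theta]\le c\log K$. The expected loss of its non-clean frames is at most $c\kappa\big(\log K+\bar\Theta+|\log(d/\bar d)|\big)$.*

*Proof.* Lemma 4 gives $\mathbb E[h\mu^*]\le2M$. A broadcast requires the leader to get a positive reward, which has probability at most $\mu^*$ per round. Hence $\mathbb P(h\mu^*\le y)\le Fy$. Together these give
$$\mathbb E[\Theta]\le\log(1+2M)+1+\log F\le c\log K.$$

Let $h'=f'-f$. The word of stage 3 has at most $c(1+\Theta+\bar\Theta)$ bits, so
$$\mathbb E[h']\le cM(\log K+\bar\Theta)/\mu^* .$$
The word of stage 1 has at most $c(K+|\log(d/\bar d)|)$ bits. Since $b\le2+h'/h$, the word of stage 5 has at most $c(\Theta+\log(4+h'\mu^*))$ bits. By Jensen's inequality, its mean length is at most $c(\log K+\bar\Theta)$.

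Next, $b\tau\le h'+2\tau\le h'+4h$ and $d'\le(F/M)(b\tau+1)$. Apart from the broadcasts of stages 1 and 5, the number of non-clean frames is thus at most
$$h+h'+\tau+d'\le c(F/M)(h+h').$$
Broadcasting one bit takes at most $2M/\mu^*$ frames on average, and $MK\le F$. The expected number of non-clean frames is therefore at most $(cF/\mu^*)(\log K+\bar\Theta+|\log(d/\bar d)|)$. Multiply by $FM\mu^*$. ∎

### B.3 Exactness and Cost of Report

We use Theorem 1.1 of Bobkov et al. (2022): a log-concave law $p$ on the integers satisfies $\max_ip(i)\le2/\sqrt{1+4\,\mathrm{Var}(p)}$. Hypergeometric laws are log-concave.

Consider one follower in Report$(k,q)$. Let $v=\mu_k(1-\mu_k)$, $w=\sqrt{1+mv}$ and
$$\Psi=\big|\log(|I|/w)\big|+\log\big(1+|z-m\mu_k|/w\big).$$
Let $\bar w$ and $\bar\Psi$ be the values in her previous report on arm $k$. The initial convention gives $\bar\Psi\le1$.

**Lemma 12.** *Given the past, the $Mm$ outputs are i.i.d. Bernoulli with mean $\mu_k$, and $\mathbb E[\Psi]\le c\log q$. The follower's message has at most $c(1+\Psi+\bar\Psi+|\log(m/\bar m)|)$ bits.*

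*Proof.* *Law of the outputs.* Given $(\Sigma,V)$, the variable $X$ is uniform on the level set $\{i:p(i)\ge V\}$. This set is an interval, partitioned by its maximal dyadic subintervals. So $X$ is uniform on $I$ given $I$. It follows that $X'$ has the same binomial law as $X$, and the leader's word is i.i.d. Bernoulli. The words of different players are independent.

*The interval is neither too long nor too far.* Conditioning on $I$ gives
$$mv=\mathbb E(z-m\mu_k)^2+\mathbb E\big[|I|^2-1\big]/12 .$$
By Jensen's inequality, $\log^+(|I|/w)$ and the second term of $\Psi$ have means at most $c$.

*The interval is not too short.* Let $p^*=\max_ip(i)$. A level set has at most two maximal dyadic subintervals of each length. Those of length at most $y$ thus cover at most $4y$ points. Integrating over the level in $(0,p^*)$ gives $\mathbb P(|I|\le y\mid\Sigma)\le4yp^*$. Hence
$$\mathbb E\log^+\frac1{p^*|I|}\le c.\tag{3}$$

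Let $\Sigma'=\min\{\Sigma,u-\Sigma\}$. If $u\ge q$, then $m\ge u/2$ and $u-m\ge u/(2q)$, so
$$\mathrm{Var}(p)=\frac{m(u-m)\,\Sigma(u-\Sigma)}{u^2(u-1)}\ge\frac{\Sigma'}{8q}.$$
The cited inequality gives $(p^*)^2\le8q/(1+\Sigma')$. This bound is trivially true when $u<q$.

For $0<\mu_k<1$, we have $\mathbb E[1/(1+\Sigma)]\le1/(u\mu_k)$ and $\mathbb E[1/(1+u-\Sigma)]\le1/(u(1-\mu_k))$. Hence $\mathbb E[(wp^*)^2]\le1+8q$, which also holds when $v=0$. With (3), this gives $\mathbb E\log^+(w/|I|)\le c\log q$, and the bound on $\mathbb E[\Psi]$ follows.

*Message length.* We have $|\log(w/\bar w)|\le|\log(m/\bar m)|$, so
$$|\ell-\bar\ell|\log2\le\Psi+\bar\Psi+|\log(m/\bar m)|.$$
The absolute value of the second integer sent is at most
$$2+\frac{|z-m\mu_k|+(m/\bar m)|\bar z-\bar m\mu_k|}{|I|}\le2+e^{2\Psi}+\frac{m\bar w}{\bar mw}\,e^{\Psi+\bar\Psi}.$$
Taking logarithms proves the claim. ∎

### B.4 The Cost of a Sleep

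Let $p_D=1-\prod_{i\in D}(1-\mu_i)$. Note that $p_D\ge\max_{i\in D}\mu_i$.

**Lemma 13.** *Let $p_D>0$. The instruction Sleep$(D)$, and the frames before Wake in which somebody is suspicious, have total expected loss at most $c\kappa(1+\mu^*/p_D)$. If Wake starts after a fixed number $L\ge1$ of Draws, its expected loss is at most $c\kappa(1+\mu^*/p_D)\log(2L)$.*

*Proof.* The two broadcasts take at most $cMK/\mu^*$ frames on average.

Before Wake, the frames of a sleeping follower are lucky independently with probability $p_D$. Extend this sequence indefinitely. Its spacings $G_1,G_2,\dots$ are i.i.d. geometric. Let $W_i=\max_{l<i}G_l$, with $W_1=0$. The $i$-th spacing contains $(G_i-2W_i)^+$ suspicious frames, and this number has mean $\mathbb E[(1-p_D)^{2W_i}]/p_D$.

The numerator is the probability that $G_i$ and $G_{i+1}$ both exceed all earlier spacings. By exchangeability, it is at most $\binom{i+1}2^{-1}$. Summing over $i$, each follower is suspicious in at most $2/p_D$ frames on average. Multiplying the frame counts by $FM\mu^*$ proves the first claim.

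Among the $L$ frames of the Draws, the longest unlucky run has mean at most
$$\sum_{i\ge1}\min\{1,Le^{-ip_D}\}\le(1+\log L)/p_D .$$
Before these frames, the follower slept for at most $2M/\mu^*$ frames on average. When Wake starts, we therefore have
$$\mathbb E[W]\le1+2M/\mu^*+(1+\log L)/p_D .$$

During Wake, a sleeping follower has no lucky frame. After at most $2W$ frames she is suspicious in every frame, and she wakes with probability $p_D$ in each. The leader then notices this with probability $p_D$ per frame. Summing over followers, Wake lasts at most $cM(M/\mu^*+\log(2L)/p_D)$ frames on average. Multiply by $FM\mu^*$. ∎

## Appendix C. Proofs Related to the Regret Upper Bound

### C.1 Proof of Lemma 5

We argue by induction. Let $E_k$ be the sum of $1/q_s$ over the team steps so far with $k\in S_s$. Let $P_k$ be the total number of samples of arm $k$ ever stored by the players. Then
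$$x_k=U_k+4E_k-P_k .$$
As long as $x\in\mathcal C$, we have $x_k\ge0$. Since $q_s\ge7$, this gives $P_k\le2U_k$.

A report at step $s$ loses at most a fraction $1/q_s$ of its input. Up to any step, the total input of the reports on arm $k$ is at most twice the value of $U_k$ at that step. Since $1/q_s$ is non-increasing, summation by parts shows that these reports have lost at most $2E_k$ samples. They have therefore delivered at least $P_k-Mu_k-2E_k$ samples.

Solo steps do not change the lengths of the queues. So if $Q_k$ is empty at a team step $s$, then $P_k-Mu_k-2E_k\le U_k$. This means
$$x_k\ge2E_k-Mu_k\ge2U_k/q_s-Mu_k .$$
When Collect is called, $Mu_k<U_k/q_s$, so $x_k\ge U_k/q_s\ge KMd$. Lemma 2 provides the set $S$, and $x$ stays in $\mathcal C$.

At the report of a refill, $U_k/(2KMq_s)\le u_k\le2U_k/M$ and $u_k/2\le m\le u_k$. This gives the range of $m$. The range of $d$ follows from its definition.

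A refill thus appends at least $U_k/(4Kq)$ samples to $Q_k$. Between consecutive refills of arm $k$, the count $U_k$ grows by a factor at least $1+1/(4Kq)$. Since $1\le U_k\le y$, arm $k$ is refilled at most $1+8Kq\log y$ times. ∎

### C.2 Proof of Lemma 6

Whenever samples are added to a queue or to the audit, their number and destination are determined by the past. Given the past, they are independent Bernoulli variables with the right means. This is clear for Draw, and it is Lemma 12 for Report.

We may therefore generate the process as follows. Draw in advance the seed of $\pi$ and, for each arm, two independent i.i.d. sequences: one for its queue and one for its audit. Call these data $\mathcal T$. When samples are added, read them from the appropriate sequence. In a report, draw the intervals from their conditional law given the words read. Draw afresh every other reward to which a player reacts.

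The queues are first-in first-out, so the $i$-th request of arm $k$ by $\pi$ receives the $i$-th term of its queue sequence. Thus $(S_s)$ is a centralized run of $\pi$, independent of the audit sequences.

A certified set either contains all arms or consists of arms with a positive audit sum. So $p_D>0$ in every sleep, and by Appendix B every step ends almost surely.

Finally, $T$ steps consume $MT$ samples. The queues never receive more samples than the players have observed rewards, and the players observe $M$ rewards per round. ∎

### C.3 Proof of Lemma 7

The clean frames of Collect$(k,S,d)$ have loss at most $JF\Delta(S)\le Md\,\Delta(S)$. Since $\Delta$ is linear and $\Delta(x)\ge0$, the total loss of all clean frames is at most
$$\sum_{\text{team steps }s\le T}(1+4/q_s)\Delta(S_s).$$
A planned frame of a solo step has loss $\Delta(S_s)+(F-1)\Delta(D_s)$. It remains to prove
$$\mathbb E\sum_{\text{solo steps }s\le T}F\Delta(D_s)\le2\sum_{s\le T}r_s/q_s.\tag{4}$$

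If $\mu_i\le\mu_k$, $n\ge2$ and $n'\le n$, Hoeffding's inequality gives
$$\mathbb P\big(Z_i(n')-Z_k(n')\ge2\sqrt{n\log n}\big)\le n^{-4}.\tag{5}$$
A set $D$ with $\Delta(D)>0$ contains an arm that is worse than some arm outside it. So it is certified at some size $n\ge Fq_s$ with probability at most $\sum_{n\ge Fq_s}n^{-4}\le1/(Fq_s)$.

By Lemma 6, this event is independent of $D_s$. The left side of (4) is therefore at most $\mathbb E\sum_s\Delta(D_s)/q_s$, where the sum runs over the steps $s\le T$ at which $D_s$ exists.

Let $s$ be the $i$-th step at which $D_s=D$. Then $s\ge i$, so $\pi$ has chosen $D$ at least $\lceil i/2\rceil$ times by step $s$. Map $s$ to the step of the $\lceil i/2\rceil$-th such choice. This map is at most two-to-one, and it never sends a step to a later one. Since $1/q_s$ is non-increasing,
$$\sum_s\Delta(D_s)/q_s\le2\sum_{s\le T}\Delta(S_s)/q_s,$$
which proves (4). ∎

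### C.4 Proof of Lemma 8

**Team steps and the audit stop early.** Let $\sigma$ be the last team step in $[1,T]$. It exists because step $1$ is a team step.

For $2N<s\le T$ we have $D_s=S^*$. If also $\log s\ge\nu$, line 2 ends with $S^*$ certified. So every step between $s_0=(2N+1)e^\nu$ and $T$ is trusted. When $s_0$ is finite, $[s_0,s_0^2]$ contains a number of the form $2^{2^i}$, and from that step to step $T$ all steps are solo. Therefore
$$\log\sigma\le2\Lambda.\tag{6}$$

The second condition of line 2 requires $n<\log T$. It also requires $n<\log(2N+1)$ if $s\le2N$, and $n<\nu$ otherwise. The audit size after step $T$ is thus at most $Fq+\Lambda+1$.

**Seating and single Draws.** Seating and the first broadcast cost at most $cFM^3$ on average, by Lemma 4. Line 2 uses at most $K(Fq+\Lambda+1)$ frames, and line 5(a) at most $K^2Mq$ frames. The total expected loss is at most $c\Gamma(1+\mathbb E[\Lambda])$.

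**Refills.** Let $B$ be the number of refills in the first $T$ steps. By Lemma 5, $B\le K(1+8Kq\log\sigma)$.

Whether an instruction belongs to the first $T$ steps is known when it starts. Lemmas 11 and 12 therefore give
$$\mathbb E\sum\Theta\le c\log K\ \mathbb E[B],\qquad \mathbb E\sum\Psi\le c\log q\ \mathbb E[B],$$
where the second bound holds for each follower. Each $\Theta$ or $\Psi$ serves at most once as a barred value.

By Lemma 5, $|\log(m/\bar m)|\le\log(4KMq)+\log(U_k/\bar U_k)$, where $\bar U_k$ is the count at the previous report on arm $k$, initially $1$. The last terms telescope to at most $\log\sigma$ per arm. The same argument applies to $|\log(d/\bar d)|$.

A report consists of a broadcast of at most $c\log(Kq)$ bits and of the followers' messages. Each exchange has expected loss at most $2FM$ given the past, and $FM^2\le\kappa$. Combining this with Lemmas 11 and 12 and with (6), the overhead of the refills has mean at most
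$$c\kappa\big(\log(Kq)\,\mathbb E[B]+K\,\mathbb E[\log\sigma]+\log(1/\mu^*)\big)\le c\Gamma\big(1+\mathbb E[\Lambda]+\log(1/\mu^*)\big).$$

**Sleeps.** The data $\mathcal T$ of Appendix C.2 determine the steps at which sleeps begin and end, their sets and their numbers of Draws. Given $\mathcal T$, the rewards used in the slots and in the blocks $\mathsf a_j,\mathsf b_j$ are still fresh. Lemma 13 therefore applies conditionally on $\mathcal T$.

A sleep that ends at step $s'\le T$ contains $L\le s'+K(Fq+\log s'+1)$ Draws. Hence $\log(2L)\le c\log(Kq)\log s'$. Each sleep ends before the next begins, and sleeps begin at distinct steps of the form $2^{2^i}$. So the sum of $\log s'$ over the sleeps that end by step $y$ is at most $3\log y$. Every sleep that ends by step $T$ ends by step $\sigma$, and at most one sleep is unfinished.

If $k^*\in D$, then $\mu^*/p_D\le1$. If $k^*\notin D$, then certification of $D$ gives
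$$\frac{\mu^*}{p_D}\le\Xi:=\sum_{n\ge2}\ \sum_{i:\mu_i>0}\frac{\mu^*}{\mu_i}\,\mathbf 1\{Z_i(n)-Z_{k^*}(n)\ge g(n)\}.$$
If such a sleep ends at step $s'\le T$, then $D_{s'-1}\ne S^*$, so $s'\le2N$. Given $\mathcal T$, the expected overhead counted in Lemma 13, summed over all sleeps, is thus at most
$$c\kappa\log(Kq)\big(\log(2\sigma)+\Xi\log(2N+2)\big).\tag{7}$$

The walk $Z_i-Z_{k^*}$ moves up with probability $\mu_i(1-\mu^*)$ and down with probability $\mu^*(1-\mu_i)$. By the gambler's ruin formula, it reaches $1$ with probability at most $\mu_i/\mu^*$. The strong Markov property at that time, together with (5), gives
$$\mathbb P\big(Z_i(n)-Z_{k^*}(n)\ge g(n)\big)\le\frac{\mu_i}{\mu^*}\,n^{-4}.$$
Hence $\mathbb E[\Xi]\le K$.

By Lemma 6, $\Xi$ is independent of $N$. Also $\log(2N+2)\le\Lambda+\log4$. With (6), the mean of (7) is at most $c\Gamma(1+\mathbb E[\Lambda])$. Every overhead frame has now been counted, which proves the first claim.

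**The mean of $\nu$.** Let $\Delta_\mu>0$ and $n_0=\lceil c\,\Delta_\mu^{-2}\log(2K/\Delta_\mu)\rceil$, with $c$ large enough. For $n\ge n_0$ we have $g(n)\le n\Delta_\mu/2$. By Hoeffding's inequality, $S^*$ then fails to be certified at size $n$ with probability at most $K^2e^{-n\Delta_\mu^2/4}$. Therefore
$$\mathbb E[\nu]\le n_0+K^2\sum_{n\ge n_0}(n+1)e^{-n\Delta_\mu^2/4}\le c\,\Delta_\mu^{-2}\log(2K/\Delta_\mu).\qquad\blacksquare$$
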